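# Which cause do the gained life years come from? A cause-specific treatment effect, its sharp bounds and variable importance

Claude

*Autonomous unpublished manuscript*

## Abstract

With competing risks, the effect of a treatment on the life years lost due to one cause can be nonzero although the treatment acts only on another cause. The same holds for the associated variable importance measure. We ask whether the life years gained by a treatment can be divided among the causes without this defect, and what the data reveal about such a division. We show that exactly one additive and collapsible division has the required property. It is not identified, and we derive its sharp bounds in closed form, for any number of causes and under any lower bound on the probability of being event-free under both treatments. A single joint distribution attains a given bound at all time horizons. Under monotonicity, and more generally when that probability is as large as possible, the joint identified set for all causes is an explicit polytope. We also give sharp bounds on variable importance, and cross-fitted confidence limits from censored data that are valid without margin conditions.

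## 1 Introduction

When a treatment changes the time to the first of several competing events, one wants to know which event is responsible. For example, Ziersen and Martinussen (2025) reanalysed the antidepressant study of Kessing et al. (2024). They found that two drugs differed by 49 healthy days lost due to non-response within two years. Their estimand is the average treatment effect (ATE) on the number of life years lost due to a specific cause (Andersen, 2013). They also project its conditional version (CATE) onto a partially linear model to rank effect modifiers.

In their discussion, they point out that both the effect and the importance of a covariate may be driven entirely by the competing event. One patient is enough to see why. Suppose she dies of cause 2 after one year if untreated, and that treatment prevents this death, so that she dies of cause 1 after three years. With a ten-year horizon, her gain of two years is recorded as nine years saved from cause 2 and seven years lost to cause 1. Yet the treatment did nothing to cause 1.

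In this paper, we ask whether there is a division of the total effect that never charges a cause on which the treatment does not act. There is exactly one for which the ATE is the mean of the CATE: each subject's gain or loss goes to the cause of the earlier of the two potential events. Our main result gives its sharp bounds. With no assumption on the dependence between the potential outcomes, the sharp upper bound for cause $j$ is

$$
E\int_0^{t^*}\min\{F_j^1(t\mid X),\ F^1(t\mid X)-F_j^0(t\mid X),\ S^0(t\mid X)\}\,dt .
$$

Here $F_j^a$ and $F^a=1-S^a$ are the cause-specific and all-cause cumulative incidences under treatment $a$. The general formula covers monotonicity, positive dependence and a continuum of sensitivity models. It depends on the whole history of the incidence curves.

The closest earlier work is Robins and Greenland (1991); see also Morfeld (2004). They showed that the expected years of life lost to a harmful exposure, among those who die of a given cause, are not identified. For an exposure that never prolongs life, our estimand is a restricted and unnormalised version of theirs. We are not aware of earlier sharp bounds, even in that case. Other approaches work with cause-specific hazards. These include the demographic decomposition of Pollard (1982), controlled direct effects (Young et al., 2020), separable effects (Stensrud et al., 2022; Martinussen and Stensrud, 2023) and the four-way decomposition of Valtanen et al. (2026). Their causal reading requires that the competing events have no unmeasured common causes. We allow arbitrary dependence between causes.

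Bounds on functionals of two potential outcomes are coupling problems; see Kawakami and Tian (2026) for recent results with real-valued outcomes. Arnold et al. (2020) and Nutz and Wang (2022) study couplings on the line under an order constraint. Our outcome also carries a cause label, and our constraint is more general. Under monotonicity the problem becomes that of a multiclass queue. The answer then has the form of the formula of Lindley (1952) and of the polytopes of Coffman and Mitrani (1980) and Shanthikumar and Yao (1992). For inference we use the idea of Ji et al. (2023) that any feasible dual solution gives a valid bound.

Section 2 gives the setup, and Section 3 characterises the estimand. Section 4 contains the sharp bounds, and Section 5 treats estimation. Section 6 works out three examples, and Section 7 concludes. Proofs are in the appendices.

## 2 Notation and setup

There are $J\ge2$ causes, a treatment $A\in\{0,1\}$ and covariates $X\in\mathbb R^d$. Follow-up stops at a horizon $t^*$. The potential outcome under treatment $a$ is $Z^a=(T^a,\Delta^a)$, the time and cause of the event. If no event occurs by $t^*$, we set $Z^a=\dagger=(\infty,0)$. Thus $Z^a$ lies in the compact space $\mathcal Z=([0,t^*]\times\{1,\dots,J\})\cup\{\dagger\}$.

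We observe i.i.d. copies of $O=(\tilde T,\tilde\Delta,A,X)\sim P$, where $(\tilde T,\tilde\Delta)$ is the factual outcome $Z$, right censored at a time $C$. The cause-specific hazards $\lambda_j(t\mid a,x)$ are assumed to exist. We write $\pi(a\mid x)$ for the propensity score, $S_C(t\mid a,x)=P(C\ge t\mid a,x)$, and

$$
M_j(t\mid a,x)=1(\tilde T\le t,\tilde\Delta=j)-\int_0^{t\wedge\tilde T}\lambda_j(v\mid a,x)\,dv .
$$

Let $F_j^a(t\mid x)=P(T^a\le t,\Delta^a=j\mid X=x)$. A subscript $I\subseteq\{1,\dots,J\}$ denotes a sum over $j\in I$, and an omitted subscript denotes a sum over all causes. We put $S^a=1-F^a$ and $F_I^a(s,t]=F_I^a(t)-F_I^a(s)$, and often suppress $x$. Finally, $\mathbb P_n$ is the empirical measure and $\|\cdot\|$ is the $L_2(P)$-norm.

**Assumption A** (Identification of the margins).

- **A1** (Consistency) $Z=Z^A$.
- **A2** (Exchangeability) $Z^a\perp A\mid X$ for $a=0,1$.
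- **A3** (Positivity) $\pi$, $S_C$ and $S^a$ are at least $\eta>0$ on $[0,t^*]$.
- **A4** (Independent censoring) $Z\perp C\mid A,X$.

Under Assumption A, the curves $F_j^a(\cdot\mid x)$ are identified and continuous. A *coupling* is a law of $(X,Z^0,Z^1)$ under which $(X,Z^0)$ and $(X,Z^1)$ have their identified laws. Every coupling is compatible with $P$ and Assumption A, because $(A,C)$ can be drawn given $X$ independently of $(Z^0,Z^1)$. The identified set of a parameter is therefore its range over the couplings allowed by any further assumptions.

## 3 Causal estimand and its characterisation

The number of life years lost due to cause $j$ is $Y_j^a=(t^*-T^a)^+1(\Delta^a=j)$. Ziersen and Martinussen (2025) study

$$
\psi_j=E(Y_j^1-Y_j^0),\qquad \tau_j(x)=E(Y_j^1-Y_j^0\mid X=x).
$$

These sum to the total effects $\psi$ and $\tau(x)$. We instead assign the individual effect $Y^1-Y^0$ to the cause of the earlier event:

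$$
D_j=(Y^1-Y^0)^+1(\Delta^1=j)-(Y^0-Y^1)^+1(\Delta^0=j).
$$

The *cause-specific ATE* is $\theta_j=E(D_j)$, and the *cause-specific CATE* is $\theta_j(x)=E(D_j\mid X=x)$. Negative values are years gained. Equivalently, $\theta_I(x)=\int_0^{t^*}e_I(t\mid x)\,dt$, where

$$
e_I(t\mid x)=P(T^1\le t<T^0,\Delta^1\in I\mid x)-P(T^0\le t<T^1,\Delta^0\in I\mid x). \tag{1}
$$

Only time that is event-free under exactly one treatment is counted. The difference $\psi_j-\theta_j$ comes from time that is lost under both treatments, but under different labels.

We say that treatment *does not act on cause $j$* if there is a random time $V_j\in[0,\infty]$ such that, for both $a=0$ and $a=1$,

$$
T^a\le V_j,\quad\text{with equality if }\Delta^a=j .
$$

In words, cause $j$ strikes at the same time under both treatments unless another cause pre-empts it. No independence between causes is involved.

An *attribution rule* assigns a vector $\Theta(Q)\in\mathbb R^J$ to every law $Q$ of $(Z^0,Z^1)$. We call a rule

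- *additive* if $\sum_j\Theta_j(Q)=E_Q(Y^1-Y^0)$;
- *collapsible* if $\Theta(Q)=E\{\Theta(Q_W)\}$ for every variable $W$, measured or not, where $Q_W$ is the conditional law given $W$;
- *specific* if $\Theta_j(Q)=0$ whenever treatment does not act on cause $j$;
- *identified* if it depends on $Q$ only through the laws of $Z^0$ and $Z^1$.

**Theorem 1.**

1. *The rule $(\theta_j)$ is the only one that is additive, collapsible and specific.*
2. *The rule $(\psi_j)$ is the only one that is additive, collapsible and identified, and that gives zero to every cause having probability zero in both arms.*
3. *No rule is additive, specific and identified, even on laws with bounded hazards.*

*Proof.* See Appendix A.

The defect noted by Ziersen and Martinussen therefore cannot be removed by choosing another identified decomposition. A specific decomposition can only be bounded, and if it is collapsible, it must be $(\theta_j)$.

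## 4 Sharp bounds

We allow the analyst to restrict how often the two treatments lead to different survival status. Let $\kappa(t\mid x)$ be measurable, nonincreasing in $t$ and continuous on $(0,t^*]$, with $\kappa(0\mid x)=1$ and $0\le\kappa\le\min(S^0,S^1)$.

**Assumption B** (Always-survivors). For all $t\le t^*$,
$$P(T^0>t,\,T^1>t\mid X)\ge\kappa(t\mid X).$$

Some choices of $\kappa$ on $(0,t^*]$ are the following.

| $\kappa$ | Meaning |
|---|---|
| $0$ | no restriction |
| $S^0S^1$ | the two survival indicators are nonnegatively correlated given $X$ |
| $\rho S^0$ | $P(T^1>t\mid T^0>t,X)\ge\rho$ |
| $S^0$, or $S^1$ | monotonicity: $T^1\ge T^0$, or $T^1\le T^0$ |
| $\min(S^0,S^1)$ | the largest possible value; the survival curves may cross |

Define

$$
u_I(t\mid x)=\min_{0\le s\le t}\Big[S^0(s)-\kappa(s)+\min\big\{F_I^1(s,t],\ F^1(s,t]-F_I^0(s,t]\big\}\Big]. \tag{2}
$$

The minimum is attained, since the bracket is lower semicontinuous. Put

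$$
\overline\theta_I(x)=\int_0^{t^*}u_I(t\mid x)\,dt,\qquad \underline\theta_I(x)=\tau(x)-\overline\theta_{I^c}(x),
$$

and let $\overline\theta_I$ and $\underline\theta_I$ be their means over $X$. The following is our main result.

**Theorem 2.** *Let Assumption A hold, and let $I$ be any set of causes.*

1. *Every coupling that satisfies Assumption B has $e_I(t\mid X)\le u_I(t\mid X)$ for all $t\le t^*$, almost surely.*
2. *There is a coupling that satisfies Assumption B and has $e_I(t\mid X)=u_I(t\mid X)$ for all $t\le t^*$, almost surely.*
3. *Under Assumption B, the identified set of the function $\theta_I(\cdot)$ consists of all measurable functions between $\underline\theta_I(\cdot)$ and $\overline\theta_I(\cdot)$. The identified set of $\theta_I$ is $[\underline\theta_I,\overline\theta_I]$.*

*Proof.* See Appendix B.

The substance is in part 2. Pairing two events to increase (1) at one time uses up events that might be needed later. The theorem says that no such trade-off between time points arises, whatever $\kappa$ is.

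Two cases of (2) deserve mention. With no restriction, every term with $s>0$ is at least $S^0(t)$, with equality at $s=t$. Hence

$$
u_I(t)=\min\{F_I^1(t),\ F^1(t)-F_I^0(t),\ S^0(t)\}. \tag{3}
$$

Applying (3) to $I$ and $I^c$ gives $\psi_I-E(Y_{I^c}^0)\le\theta_I\le\psi_I+E(Y^1_{I^c})$. So $\psi_I$ can be read as time actually gained or lost when the competing events cost little time.

Under monotonicity, $T^1\ge T^0$, formula (2) becomes

$$
u_I(t)=-\max_{0\le s\le t}\big\{F_I^0(s,t]-F^1(s,t]\big\}. \tag{4}
$$

The subjects currently kept event-free by treatment form a queue. They enter at their untreated event time and leave at their treated event time. The maximum in (4) is the size of class $I$ when that class always leaves first. Exchanging the arms gives sharp bounds in the setting of Robins and Greenland (1991).

For $J=2$, Theorem 2 gives the joint identified set, since $\theta_1+\theta_2=\psi$. For more causes we have the following result, which includes monotonicity in either direction.

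**Theorem 3.** *Under Assumptions A and B with $\kappa=\min(S^0,S^1)$, the identified set of $(\theta_1,\dots,\theta_J)$ is*

$$
\Big\{v\in\mathbb R^J:\ \sum_jv_j=\psi,\quad \sum_{j\in I}v_j\le\overline\theta_I\ \text{ for all } I\Big\}. \tag{5}
$$

*This set is the convex hull of the points given by $v_{j_r}=\overline\theta_{\{j_1,\dots,j_r\}}-\overline\theta_{\{j_1,\dots,j_{r-1}\}}$, $r=1,\dots,J$, as $(j_1,\dots,j_J)$ ranges over the orderings of the causes.*

*Proof.* See Appendix B.

We turn to variable importance. Let $X_l$ be bounded, let $E^l=E(X_l\mid X_{-l})$ and $R=X_l-E^l$, and suppose $E(R^2)>0$. Applying the best partially linear projection of Ziersen and Martinussen (2024, 2025) to the cause-specific CATE gives

$$
\Xi_I^l=\frac{\Gamma_I^l}{E(R^2)},\qquad \Gamma_I^l=E\{\operatorname{cov}(X_l,\theta_I(X)\mid X_{-l})\}=E\{R\,\theta_I(X)\}.
$$

Their measure $\Omega_j^l$ uses $\tau_j$ in place of $\theta_j$. Unlike $\Omega_j^l$, the measure $\Xi_j^l$ vanishes for every covariate when treatment does not act on cause $j$.

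**Corollary 1.** *Under Assumptions A and B, the identified set of $\Gamma_I^l$ is the interval with endpoints*

$$
\underline\Gamma_I^l=E\{R^+\underline\theta_I(X)-R^-\overline\theta_I(X)\},\qquad
\overline\Gamma_I^l=E\{R^+\overline\theta_I(X)-R^-\underline\theta_I(X)\}.
$$

*Proof.* By part 3 of Theorem 2, $R\,\theta_I(X)$ can be optimised separately at each value of $X$, and the identified set is convex. ∎

## 5 Estimation and inference

Throughout this section, Assumptions A and B hold with $\kappa=\rho S^0$ on $(0,t^*]$ for a fixed $\rho\in[0,1]$. This family runs from no restriction to monotonicity.

### 5.1 Average treatment effect

Formula (2) is a minimum of affine functions of the curves $F=(F_j^a)$. Indeed, $u_I(t)$ is the minimum over $(s,b)\in[0,t]\times\{0,1\}$ of

$$
\ell_I(t,s,b;F)=(1-\rho)1(s>0)\{1-F^0(s)\}+F_I^1(s,t]+b\{F^1_{I^c}(s,t]-F_I^0(s,t]\}.
$$

A *selector* is a measurable choice $\gamma(t,x)=(s,b)$. Its *regret* is

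$$
\operatorname{Reg}(\gamma)=E\int_0^{t^*}\big[\ell_I\{t,\gamma(t,X);F(\cdot\mid X)\}-u_I(t\mid X)\big]\,dt\ \ge0 .
$$

Let $\nu=(\lambda_1,\dots,\lambda_J,S_C,\pi)$. The usual uncentred influence function of a cumulative incidence is

$$
\xi_j^a(t;\nu)=F_j^a(t\mid X)+\frac{1(A=a)}{\pi(a\mid X)}\sum_{i=1}^J\int_0^t\frac{h_{ij}^a(v,t\mid X)}{S_C(v\mid a,X)}\,dM_i(v\mid a,X),
$$

where $h_{ij}^a(v,t)=1(i=j)-F_j^a(v,t]/S^a(v)$; see Ziersen and Martinussen (2025, Appendix B). Substituting these curves for $F$ gives the score

$$
\varphi_I^\gamma(\nu)=\int_0^{t^*}\ell_I\{t,\gamma(t,X);\xi(\cdot\,;\nu)\}\,dt .
$$

We set aside a pilot sample, which may be a vanishing fraction of the data, and use it to choose a selector $\hat\gamma$. The natural choice minimises $\ell_I$ at fitted curves. The remaining $n$ observations are split into a fixed number of folds of about equal size (Chernozhukov et al., 2018). Each observation receives the score $\varphi_I^{\hat\gamma}(\hat\nu)$, with $\hat\nu$ fitted outside its fold. Let $\hat\theta_I^{CF}$ and $\hat\sigma^2$ be the mean and variance of these scores.

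**Assumption C** (Nuisance estimators). The following hold for each fold.

- **C1** The curves $\hat F_j^a$ and $\hat S^a$ are computed from nonnegative hazard estimates $\hat\lambda_j$. The functions $\hat\pi$, $\hat S_C$ and $\hat S^a$ take values in $[\eta,1]$.
- **C2** $\|r_1\|+\|r_2\|=o_p(1)$ and $\|r_1\|\,\|r_2\|=o_p(n^{-1/2})$, where
$$
r_1(x)=\sum_{a,j}\int_0^{t^*}|\hat\lambda_j-\lambda_j|(v\mid a,x)\,dv,\qquad
r_2(x)=\sum_a\Big\{|\hat\pi-\pi|(a\mid x)+\sup_{v\le t^*}|\hat S_C-S_C|(v\mid a,x)\Big\}.
$$

**Theorem 4.** *Let Assumption C hold.*

1. *For any pilot selector,*
$$
\hat\theta_I^{CF}-\overline\theta_I=(\mathbb P_n-P)\varphi_I^{\hat\gamma}(\nu)+\operatorname{Reg}(\hat\gamma)+o_p(n^{-1/2}).
$$
*If the variance of $\varphi_I^{\hat\gamma}(\nu)$ given the pilot sample is bounded away from zero, then*
$$\liminf_n P\big(\overline\theta_I\le\hat\theta_I^{CF}+z_{1-\alpha}\hat\sigma/\sqrt n\big)\ge1-\alpha .$$
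2. *Suppose that the minimiser $\gamma^*(t,x)$ of $\ell_I$ is unique for almost all $(t,x)$, where $(t,0)$ and $(t,1)$ count as one point. Then $\varphi_I^{\gamma^*}(\nu)-\overline\theta_I$ is the efficient influence function of $\overline\theta_I$ in the nonparametric model. If also $\operatorname{Reg}(\hat\gamma)=o_p(n^{-1/2})$, then $\hat\theta_I^{CF}$ is asymptotically linear with this influence function.*

*Proof.* See Appendix C.

A poor selector, or a tie in (2), can make the confidence limit conservative but cannot invalidate it. Lower limits follow in the same way from the score $\int_0^{t^*}(\xi^1-\xi^0)\,dt-\varphi_{I^c}^{\hat\gamma'}$, where $\hat\gamma'$ is a pilot selector for $I^c$.

The regret is of second order under a margin condition of the kind used by Luedtke and van der Laan (2016). Write $\ell_I$ as a constant plus $\sum_{a,j}\int w_{aj}^\gamma\,dF_j^a$, and let $d(\gamma)=\sum_{a,j}\int|w_{aj}^\gamma-w_{aj}^{\gamma^*}|\,dv$. Suppose that $\ell_I-u_I\ge\mu(t,x)\,d(\gamma)^2$, where $\int_0^{t^*}P\{\mu(t,X)\le y\}\,dt=O(y)$. If the fitted subdensities have uniform error $\delta$, the natural selector has $\ell_I-u_I\le\delta\,d(\hat\gamma)$. Hence $\ell_I-u_I\lesssim\min(\delta,\delta^2/\mu)$, and integration gives $\operatorname{Reg}(\hat\gamma)=O\{\delta^2\log(1/\delta)\}$.

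### 5.2 Best partially linear projection

Let $\varphi^{\rm up}$ and $\varphi^{\rm lo}$ be the upper and lower scores just defined, evaluated at the true $\nu$. Let $\theta^{\rm up}(X)$ and $\theta^{\rm lo}(X)$ be their conditional means, with the pilot sample held fixed. Define

$$
q=\theta^{\rm up}1(R>0)+\theta^{\rm lo}1(R\le0),\qquad q^l=E(q\mid X_{-l}),\qquad
\phi=R^+\varphi^{\rm up}-R^-\varphi^{\rm lo}-Rq^l .
$$

Let $\hat\Gamma^{CF}$ and $\hat\sigma_\Gamma^2$ be the mean and variance of the cross-fitted version of $\phi$, in which $\nu$, $E^l$ and $q^l$ are estimated.

**Theorem 5.** *Let Assumption C hold. Suppose that, for each fold, $\hat E^l$ and $\hat q^l$ are uniformly bounded, and that $\|\hat E^l-E^l\|$ and $\|\hat q^l-q^l\|$ are $o_p(1)$ with product $o_p(n^{-1/2})$. If the variance of $\phi$ given the pilot sample is bounded away from zero, then*

$$
\liminf_nP\big(\overline\Gamma_I^l\le\hat\Gamma^{CF}+z_{1-\alpha}\hat\sigma_\Gamma/\sqrt n\big)\ge1-\alpha .
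$$

*Proof.* See Appendix C.

Replacing $X_l$ by $-X_l$ gives a lower limit. Using $\alpha/2$ on each side, we reject $H_0:\Xi_I^l=0$ when the interval excludes zero. The test has asymptotic level at most $\alpha$, even if $X_l$ strongly modifies the effect on the competing causes.

## 6 Examples

Below, $U$ is uniform on $(0,1)$.

**Example 1 (opposite signs).** Let $t^*=3$. Let $Z^0$ equal $(U,2)$, $(U+2,1)$ or $\dagger$, each with probability $1/3$. Let $Z^1=(U+1,1)$ with probability $1/3$, and $Z^1=\dagger$ otherwise. Then $(\psi_1,\psi_2)=(1/3,-5/6)$.

Under monotonicity, (4) gives $u_1=-F_1^0$ and $u_2=F^1-F_2^0$. So $\overline\theta_1=-1/6$ and $\overline\theta_2=-1/3$. These sum to $\psi$, so both effects are point identified, and $\theta_1$ has the opposite sign to $\psi_1$. Using only $s=0$ and $s=t$ in (4), which ignores the history of the curves, would give merely $\theta_1\in[-1/6,0]$.

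Now let these be the laws in one stratum of a single binary covariate, and let the two arms have the same law in the other stratum. Then $\Omega_1^1=1/3$, while $\Xi_1^1=-1/6$.

**Example 2 (the simulation design of Ziersen and Martinussen, 2025).** Use the untreated cumulative hazard of cause 1 as a clock, $w=c(x)t^2$. On this clock the untreated hazards are $1$ and $0.1$. The treated hazards are $e^{0.5x_1-0.3x_2-2}$ and $0.1e$, and their sum lies in $(0.33,0.58)$. We impose no restriction on the coupling.

By (3), $u_1\le\min\{f(w),e^{-1.1w}\}$, where $f(w)=1-e^{-0.58w}-(1-e^{-1.1w})/1.1$. The function $f$ first decreases and then increases. It is negative on $(0,3]$ and below $-0.12$ on $[1,2]$, whereas $\int_3^\infty e^{-1.1w}dw<0.04$. Since $dt/dw$ is decreasing, $\overline\theta_1(x)<0$ for every $x$. The gain from cause 1 is therefore established without any cross-world assumption.

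For cause 2, the upper integrand $\min(F_2^1,F^1-F_2^0,S^0)$ is positive. The lower integrand $\max(F_2^1-F^0,-F_2^0,-S^1)$ is negative. So the sign of $\theta_2$ is not identified, although treatment multiplies the hazard of cause 2 by $e$.

**Example 3 (Theorem 3 needs a condition on $\kappa$).** Let $J=3$ and $t^*=3$, with no restriction on the coupling. Let $Z^0=(U,1)$ with probability $1/3$, and $Z^0=\dagger$ otherwise. Let $Z^1$ equal $(U+1,2)$, $(U+2,3)$ or $\dagger$, each with probability $1/3$.

The sharp intervals for $3\theta_1$, $3\theta_2$ and $3\theta_3$ are $[-5/2,-1]$, $[0,3/2]$ and $[0,1/2]$. Hence $(-1/3,1/6,0)$ belongs to (5). But $\theta_1=-1/3$ requires all untreated events to be paired with cause 2, and $\theta_3=0$ requires them all to be paired with cause 3.

## 7 Discussion

Theorem 1 singles out two decompositions of the effect on life years lost. The one based on Andersen (2013) is identified and describes how the recorded causes of lost time change. The cause-specific one describes which events the treatment averted or brought forward, and Theorem 2 states exactly what the data say about it. Its bounds use the same nuisance functions, so the two can be reported together, with $\rho$ as a sensitivity parameter.

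Some questions remain open. For $J\ge3$ and general $\kappa$, we have the sharp interval for every group of causes, but not the joint identified set. Our inference results cover $\kappa=\rho S^0$ and absolutely continuous estimators of the event hazards, and we have not studied their finite-sample behaviour. Sharp bounds under cause-wise restrictions, such as a treatment that never hastens the event of interest, would also be useful.

## Appendix A Characterisation of the estimand

**Proof of Theorem 1.** *Part 1.* The rule $(\theta_j)$ is clearly additive and collapsible. Suppose treatment does not act on cause $j$. If $\Delta^a=j$, then $T^{1-a}\le V_j=T^a$. So $j$ is never the cause of a strictly earlier event, and $D_j=0$.

Conversely, let $\Theta$ have the three properties. Taking $W=(Z^0,Z^1)$ shows that $\Theta$ is determined by its values at point masses. Fix a point mass, and let $j$ be any cause that is not the cause of a strictly earlier event. The choice $V_j=T^0\vee T^1$ shows that treatment does not act on $j$, so $\Theta_j=0=D_j$. At most one cause remains, and additivity gives $\Theta_j=D_j$ for it too.

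*Part 2.* The rule $(\psi_j)$ has the stated properties. Let $\Theta$ be any rule that has them, and write $\Theta(z,z')$ for its value at a point mass. Then $\Theta(\dagger,\dagger)=0$. At $(z,\dagger)$ and at $(\dagger,z')$ at most one cause occurs, so additivity gives $\Theta_j=Y_j^1-Y_j^0$ there.

The equal mixture of $(z,z')$ and $(\dagger,\dagger)$ has the same margins as the equal mixture of $(z,\dagger)$ and $(\dagger,z')$. Hence

$$\Theta_j(z,z')=\Theta_j(z,\dagger)+\Theta_j(\dagger,z')=Y_j^1-Y_j^0 .$$

Collapsibility extends this to all laws.

*Part 3.* Rescale time so that $t^*=2$, and let $U$ be uniform on $(0,1)$. Let $(Z^0,Z^1)$ take each of the following forms with probability $1/5$:

$$
((U,1),(U,1)),\quad((U+1,1),(U,2)),\quad((U,2),\dagger),\quad((U+1,2),\dagger),\quad(\dagger,\dagger).
$$

The hazards are bounded, and the total effect is $-1/5$. Treatment does not act on cause 1, as is seen by taking $V_1=U,\,U+1,\,\infty,\,\infty,\,\infty$ in the five cases. Nor does it act on any cause $j\ge3$.

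Exchanging the labels 1 and 2 leaves both margins unchanged and gives a law under which treatment does not act on cause 2. An identified and specific rule must therefore vanish in every coordinate. This contradicts additivity. ∎

## Appendix B Proof of the sharp bounds

We first solve a finite problem. Consider a finite sequence of events, each with an arm and a cause. Let $n_j^a(k)$ count the events of arm $a$ and cause $j$ among the first $k$. Sums and increments are written as for $F_j^a$.

A *matching* is a set of disjoint pairs, each containing one event from each arm. Each pair, and each unpaired event, represents one subject. Let $p(k)$ be the number of subjects with an event among the first $k$. Let $o_I^a(k)$ be the number of subjects with exactly one event among the first $k$, this event having arm $a$ and a cause in $I$. The finite analogue of (1) is

$$\varepsilon_I(k)=o_I^1(k)-o_I^0(k).$$

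Note that $\varepsilon_I(k)+\varepsilon_{I^c}(k)=n^1(k)-n^0(k)$.

**Lemma B.1.** *Let $0=g(0)\le g(1)\le\cdots$ be integers with $g\ge\max(n^0,n^1)$. For each $I$ there is a matching such that, for all $k$, we have $p(k)\le g(k)$ and*

$$
\varepsilon_I(k)\ge\min_{0\le i\le k}\Big[g(i)-n^0(i)+\min\big\{n_I^1(i,k],\ n^1(i,k]-n_I^0(i,k]\big\}\Big]. \tag{6}
$$

*If $g=\max(n^0,n^1)$, one matching has these properties for all the sets $I=\{1,\dots,r\}$, $r\le J$.*

*Proof.* Call an event *good* if it has arm 1 and a cause in $I$, or arm 0 and a cause outside $I$. Call it *bad* otherwise. An event is *open* if it has been added and is not yet paired.

At step $k$, add event $k$, and then form at most one pair by the following rules.

- **(a)** If both arms have an open bad event, pair two such events.
- **(b)** Otherwise, if the current number of subjects exceeds $g(k)$, pair an open event of arm 0 with an open event of arm 1. If some bad event is open, let the pair contain a bad event. If none is open, let the pair contain event $k$.

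We claim that after step $k$ there are at most $g(k)$ subjects, and that the open bad events all lie in one arm. Suppose this holds after step $k-1$. Adding event $k$ gives at most $g(k)+1$ subjects, and forming a pair removes one.

If (a) applies, event $k$ is the only open bad event of its arm. It is therefore paired, and the claim is restored. If (b) applies, there are exactly $g(k)+1$ subjects. Arm $a$ then has $g(k)+1-n^{1-a}(k)\ge1$ open events, so the rule can be carried out, and exactly $g(k)$ subjects remain. If neither applies, the claim is immediate.

Next we check that later steps do not spoil earlier ones. Forming a pair never increases any $p(i)$. A pair formed at step $k$ is of one of two kinds.

- It contains event $k$. Then it leaves $\varepsilon_I(i)$ unchanged for $i<k$.
- It consists of a good and a bad event. Then both causes are in $I$ or both are outside $I$, so it leaves $\varepsilon_I(i)$ unchanged for every $i$.

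Hence the final matching has $p(k)\le g(k)$, and its $\varepsilon_I(k)$ equals the value immediately after step $k$.

Fix $k$. Let $y^a$ be the number of open good events of arm $a$ after step $k$. Let $i_a\le k$ be the last step at which a good event of arm $a$ was paired, with $i_a=0$ if there is none.

If $i_a\ge1$, that step used rule (b). Arm $a$ had no open bad event at that step, since otherwise such an event would have been its member of the pair. So after step $i_a$, arm $a$ had exactly $g(i_a)-n^{1-a}(i_a)$ open events, all of them good. This also holds when $i_a=0$. No good event of arm $a$ has been paired since, and therefore

$$
y^1=g(i_1)-n^0(i_1)+n_I^1(i_1,k],\qquad y^0=g(i_0)-n^1(i_0)+n_{I^c}^0(i_0,k].
$$

If arm 0 has no open bad event after step $k$, then $\varepsilon_I(k)=y^1$. Otherwise arm 1 has none, so $\varepsilon_{I^c}(k)=-y^0$ and

$$
\varepsilon_I(k)=n^1(k)-n^0(k)+y^0=g(i_0)-n^0(i_0)+n^1(i_0,k]-n_I^0(i_0,k].
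$$

In both cases (6) follows.

Finally, let $g=\max(n^0,n^1)$ and use the following priority rule. Pair event $k$ whenever the other arm has an open event. Choose a partner with the smallest cause label if the other arm is 0, and with the largest label if it is 1. After each step the open events lie in one arm, and there are $g(k)$ subjects.

If the other arm has no open event when event $k$ is added, neither (a) nor (b) applies. If it has one, event $k$ is the only open event of its arm and there are $g(k)+1$ subjects, so a pair is required. For $I=\{1,\dots,r\}$, the priority rule chooses a bad partner whenever there is one. It is thus a valid run of (a) and (b) for every $r$. ∎

**Proof of Theorem 2.** *Part 1.* Condition on $X$, and let $s\le t$. Assumption B gives $P(T^a\le s<T^{1-a})\le S^{1-a}(s)-\kappa(s)$. Splitting according to whether $T^1\le s$,

$$
e_I(t)\le P(T^1\le t<T^0,\Delta^1\in I)\le S^0(s)-\kappa(s)+F_I^1(s,t].
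$$

Since $e_I+e_{I^c}=S^0-S^1$, we also have

$$
\begin{aligned}
e_I(t)&\le S^0(t)-S^1(t)+P(T^0\le t<T^1,\Delta^0\in I^c)\\
&\le S^0(t)-S^1(t)+S^1(s)-\kappa(s)+F^0_{I^c}(s,t]\\
&=S^0(s)-\kappa(s)+F^1(s,t]-F_I^0(s,t].
\end{aligned}
$$

Minimising over $s$ gives $e_I\le u_I$.

*Part 2.* Fix $m\in\mathbb N$ and $x$. For each $(a,j)$ and each integer $1\le i\le mF_j^a(t^*\mid x)$, place an event of arm $a$ and cause $j$ at time $\inf\{t:F_j^a(t\mid x)\ge i/m\}$. Order the events by time, breaking ties in a fixed way. Call their times $t_1\le t_2\le\cdots$, and set $t_0=0$. By continuity of the curves,

$$
0\le mF_j^a(t_k)-n_j^a(k)\le1 .
$$

Take $g(k)=\lceil m\{1-\kappa(t_k)\}\rceil$. This sequence satisfies the conditions of Lemma B.1, and $g\le m$. The resulting matching has at most $m$ subjects. Give each unpaired event the partner $\dagger$, and add copies of $(\dagger,\dagger)$ until there are $m$ subjects. Let $Q_m(\cdot\mid x)$ be their empirical law.

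With fixed tie-breaking, the matching depends on $x$ only through the sequence of labels and the integers $g(k)$. These are measurable and take finitely many values. The event times are also measurable, so $Q_m$ is a Markov kernel.

Given $t$, let $k$ be the last index with $t_k\le t$. Then $n_j^a(k)=\lfloor mF_j^a(t)\rfloor$, so each cumulative incidence of $Q_m$ is within $1/m$ of $F_j^a$. Let $e_{I,m}$ denote (1) under $Q_m$. Comparing term $i$ of (6) with term $s=t_i$ of (2), Lemma B.1 gives

$$
Q_m(T^0\wedge T^1>t\mid x)\ge\kappa(t\mid x)-\frac1m,\qquad e_{I,m}(t\mid x)\ge u_I(t\mid x)-\frac{4J}{m}. \tag{7}
$$

The laws $P(dx)\,Q_m(\cdot\mid x)$ are tight, because $\mathcal Z$ is compact. Let $Q$ be a weak subsequential limit. Its margins for $(X,Z^a)$ are the identified ones, so $Q$ is a coupling. In particular $Q(T^a=t)=0$ for each $t\le t^*$. The events appearing in (1) and (7) are therefore continuity sets of $Q$.

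Multiply (7) by a bounded continuous nonnegative function of $x$, integrate, and pass to the limit. For each fixed $t$, it follows that almost surely

$$
Q(T^0\wedge T^1>t\mid X)\ge\kappa(t\mid X),\qquad e_I(t\mid X)\ge u_I(t\mid X).
$$

These inequalities hold simultaneously on a countable dense set of times containing $0$. They extend to all $t$, because the left sides are continuous, $\kappa$ is continuous on $(0,t^*]$, and $u_I$ is lower semicontinuous. So $Q$ satisfies Assumption B, and part 1 gives equality.

*Part 3.* Since $\theta_I(x)+\theta_{I^c}(x)=\tau(x)$, part 1 gives both bounds. Part 2, applied to $I$ and to $I^c$, gives two couplings that attain them. Mixing their conditional laws with a measurable weight depending on $x$ preserves the margins and Assumption B. This yields every measurable function between the bounds. ∎

**Proof of Theorem 3.** The identified set is convex, and by Theorem 2 it is contained in (5).

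Fix an ordering of the causes, and relabel them so that it is $1,\dots,J$. Repeat the proof of part 2 above with $g=\max(n^0,n^1)$ and the priority rule. Now $0\le m\{1-\kappa(t_k)\}-g(k)\le J$. So (7) holds, with $5J$ in place of $4J$, for all the sets $I_r=\{1,\dots,r\}$ at once. The limit coupling has $\theta_{I_r}=\overline\theta_{I_r}$ for every $r$. Hence each of the listed points is in the identified set.

Let $w\in\mathbb R^J$, and order the causes so that $w_1\ge\dots\ge w_J$. For any $v$ in (5),

$$
\sum_jw_jv_j=w_J\psi+\sum_{r<J}(w_r-w_{r+1})\sum_{j\le r}v_j\le w_J\psi+\sum_{r<J}(w_r-w_{r+1})\overline\theta_{I_r}.
$$

Equality holds at the listed point for this ordering. Thus no hyperplane separates a point of (5) from the convex hull of the listed points. The three sets therefore coincide. ∎

## Appendix C Proof of asymptotic results

**Lemma C.1.** *Under Assumptions A and C1, uniformly in $a$, $j$ and $t\le t^*$,*

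$$
|\xi_j^a(t;\hat\nu)|\lesssim1,\qquad
|\xi_j^a(t;\hat\nu)-\xi_j^a(t;\nu)|\lesssim r_1(X)+r_2(X),
$$

$$
\big|E\{\xi_j^a(t;\hat\nu)\mid X\}-F_j^a(t\mid X)\big|\lesssim r_1(X)\,r_2(X).
$$

*Here $\hat\nu$ is held fixed, and the constants depend only on $\eta$ and $J$.*

*Proof.* Suppress $a$ and $X$. We have $|\hat h_{ij}|\le1$, and $\hat M_i$ has total variation at most $1+\log(1/\eta)$. This gives the first bound.

Next, $|\hat S-S|\le r_1$ and $|\hat F_j-F_j|\le\{1+\log(1/\eta)\}r_1$, so $|\hat h_{ij}-h_{ij}|\lesssim r_1$. The total variation of $\hat M_i-M_i$ is at most $r_1$, and the inverse weights differ by $O(r_2)$. This gives the second bound.

For the third, differentiation in $v$ shows that, almost everywhere,

$$
\frac{d}{dv}\Big\{F_j(v)+S(v)\frac{\hat F_j(v,t]}{\hat S(v)}\Big\}=S(v)\sum_i\hat h_{ij}(v,t)\{\lambda_i(v)-\hat\lambda_i(v)\}.
$$

The left side integrates over $[0,t]$ to $F_j(t)-\hat F_j(t)$. Also, $E(d\hat M_i\mid A=a,X)=SS_C(\lambda_i-\hat\lambda_i)\,dv$. Combining the two gives the familiar remainder

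$$
E\{\xi_j(t;\hat\nu)\mid X\}-F_j(t)=\sum_i\int_0^tS\,\hat h_{ij}\Big(\frac{\pi S_C}{\hat\pi\hat S_C}-1\Big)(\lambda_i-\hat\lambda_i)\,dv,
$$

which is $O(r_1r_2)$. ∎

The function $\ell_I$ is affine in finitely many values of the curves, with bounded coefficients. The three bounds therefore carry over to $\varphi_I^\gamma$, uniformly in $\gamma$. In particular, $P\varphi_I^\gamma(\nu)=\overline\theta_I+\operatorname{Reg}(\gamma)$.

**Lemma C.2.** *Under the uniqueness condition of Theorem 4, $\operatorname{Reg}(\gamma_m)\to0$ implies $\|\varphi_I^{\gamma_m}(\nu)-\varphi_I^{\gamma^*}(\nu)\|\to0$.*

*Proof.* Any subsequence has a further subsequence along which $\ell_I\{t,\gamma_m(t,x);F\}\to u_I(t\mid x)$ for almost all $(t,x)$. By compactness, lower semicontinuity and uniqueness, $s_m\to s^*$. Moreover, $b_m=b^*$ eventually, unless $s^*=t$.

If $s^*=0$ and $\rho<1$, then $s_m=0$ eventually, because $\ell_I$ jumps up by $1-\rho$ to the right of zero. The curves $\xi$ are continuous except at an observed event time. Given $X$, that time equals $s^*(t,X)$ with probability zero. Hence $\ell_I(t,\gamma_m;\xi)\to\ell_I(t,\gamma^*;\xi)$ almost everywhere, and bounded convergence completes the proof. ∎

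**Proof of Theorem 4.** *Part 1.* Fix a fold, and condition on the pilot sample and the other folds. Let $f=\varphi_I^{\hat\gamma}(\hat\nu)-\varphi_I^{\hat\gamma}(\nu)$. By Lemma C.1 and C2, $\|f\|=o_p(1)$ and $|Pf|\lesssim\|r_1\|\|r_2\|=o_p(n^{-1/2})$. Chebyshev's inequality shows that the average of $f$ over the fold is $o_p(n^{-1/2})$. Summing over the folds gives the expansion.

The average of $f^2$ over each fold is $o_p(1)$, and all scores are uniformly bounded. So $\hat\sigma^2$ differs by $o_p(1)$ from the variance of $\varphi_I^{\hat\gamma}(\nu)$ given the pilot sample. The Berry–Esseen theorem, applied conditionally on that sample, gives

$$\sqrt n\,(\mathbb P_n-P)\varphi_I^{\hat\gamma}(\nu)/\hat\sigma\ \overset{d}{\to}\ \mathcal N(0,1).$$

The coverage statement follows because the regret is nonnegative.

*Part 2.* Asymptotic linearity follows from part 1, Lemma C.2 and Chebyshev's inequality.

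For the derivative, let $dP_\epsilon=(1+\epsilon\zeta)\,dP$, with $\zeta$ bounded and of mean zero. The hazards and the propensity score change by factors $1+O(\epsilon)$, uniformly. Apply Lemma C.1 with $P_\epsilon$ as the truth and $\nu$ as the estimate, so that $r_1+r_2=O(|\epsilon|)$. This gives

$$
\overline\theta_I(P_\epsilon)=\inf_\gamma P_\epsilon\varphi_I^\gamma(\nu)+O(\epsilon^2)
=\overline\theta_I(P)+\inf_\gamma\big[\operatorname{Reg}(\gamma)+\epsilon P\{\zeta\varphi_I^\gamma(\nu)\}\big]+O(\epsilon^2).
$$

The last infimum is at most $\epsilon P\{\zeta\varphi_I^{\gamma^*}(\nu)\}$. Any selector within $\epsilon^2$ of it has regret $O(|\epsilon|)$. By Lemma C.2, the infimum is therefore at least $\epsilon P\{\zeta\varphi_I^{\gamma^*}(\nu)\}-o(|\epsilon|)$.

The pathwise derivative is thus $P\{\zeta\varphi_I^{\gamma^*}(\nu)\}$. Bounded scores are dense in the nonparametric tangent space, so $\varphi_I^{\gamma^*}(\nu)-\overline\theta_I$ is the efficient influence function. ∎

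**Proof of Theorem 5.** Fix a fold and condition as above. Let $\hat R=X_l-\hat E^l$, and let $\hat\phi$ be the estimated score. Positive and negative parts are Lipschitz and all factors are bounded, so $\|\hat\phi-\phi\|=o_p(1)$.

For any selectors, $\theta^{\rm lo}\le\underline\theta_I(\cdot)\le\overline\theta_I(\cdot)\le\theta^{\rm up}$. Hence $\hat R^+\theta^{\rm up}-\hat R^-\theta^{\rm lo}\ge\hat Rq$, and $E(Rq)\ge\overline\Gamma_I^l$. Using Lemma C.1 and $E(R\mid X_{-l})=0$,

$$
\begin{aligned}
P\hat\phi&=E(\hat R^+\theta^{\rm up}-\hat R^-\theta^{\rm lo}-\hat R\hat q^l)+o_p(n^{-1/2})\\
&\ge E\{\hat R(q-\hat q^l)\}+o_p(n^{-1/2})\\
&=E(Rq)+E\{(E^l-\hat E^l)(q^l-\hat q^l)\}+o_p(n^{-1/2})\\
&\ge\overline\Gamma_I^l+o_p(n^{-1/2}).
\end{aligned}
$$

Chebyshev's inequality on each fold now gives

$$\hat\Gamma^{CF}\ge\overline\Gamma_I^l+(\mathbb P_n-P)\phi+o_p(n^{-1/2}).$$

The variance estimator and the normal approximation are handled as in the proof of Theorem 4. ∎
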